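# Shielding in Goal POMDPs with Hidden Resource Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

In a consumption POMDP, an agent must reach a goal almost surely without exhausting a resource that can be refilled only in reload states. Ajdarów, Brlej, and Novotný computed exact shields for this task in time exponential in the number $n$ of states and polynomial in the bit-size of the capacity. Their agent observes its resource level and recognizes reloads and goals. We remove all three observability assumptions. If the agent's uncertainty about its level is at most $D$, we compute an exact shield in time $(D+2)^{O(n)}$ times a polynomial in the input size; the earlier theorem is the case $D=0$. With no bound on the uncertainty, time $(n/\varepsilon)^{O(n)}$ times a polynomial suffices for a shield that guarantees safety, keeps the goal attainable, and permits every goal policy that leaves an $\varepsilon$-fraction of the capacity untouched. Unconditional lower bounds show that both exponents are optimal up to a constant factor and that the reserve cannot be dropped: the exact problem is EXPTIME-complete with 28 states.

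## 1 Introduction

An agent that does not know where it is often does not know how much energy it has spent either. The cost of a move may depend on unseen terrain, and an attempt to recharge may fail unnoticed. Partially observable Markov decision processes (POMDPs) can express such situations. The question is whether formal safety guarantees can be computed for them without enumerating resource levels.

**Shielding.** A shield (Alshiekh et al. 2018) restricts the actions available to a planner or learner. It should exclude every violation of the specification and otherwise interfere as little as possible.

**Consumption Models.** In a consumption POMDP (CoPOMDP), actions drain a resource of capacity $ca$ and reload states refill it. The capacity is written in binary. The main theorem of Ajdarów, Brlej, and Novotný (2023, Theorem 2), cited below as ABN, computes an *exact* shield, which blocks an action only if it risks exhaustion or forfeits almost-sure arrival at the goal. For a model $\mathcal C$ with $n$ states and encoding size $\|\mathcal C\|$, the running time is $2^{O(n)}\mathrm{poly}(\|\mathcal C\|)$. (ABN write the first factor as $2^n$. Their proof runs a polynomial-time procedure on an exponentially large MDP, so we quote it as $2^{O(n)}$.)

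**Limitations of Previous Work.** The algorithm of ABN needs the agent to observe its level, to recognize reloads, and to recognize goals. The agent's knowledge is then a set of states and a single number. Without these assumptions, each possible state has its own worst-case level. Tracking all these levels in the standard way (Degorre et al. 2010) takes time $(ca+2)^{O(n)}\mathrm{poly}(\|\mathcal C\|)$, which is exponential in the input even for fixed $n$.

**Our Contribution.** We make none of the three assumptions.

1. We compute an exact shield in time $(D+2)^{O(n)}\mathrm{poly}(\|\mathcal C\|)$, given that the worst-case levels of the possible states differ by at most $D$. The inputs of ABN's algorithm have $D=0$.
2. For every CoPOMDP, we compute a shield in time $(n/\varepsilon)^{O(n)}\mathrm{poly}(\|\mathcal C\|)$. Its guarantees of safety and attainability of the goal are exact. Only permissiveness is approximate: it may block policies that let the level fall below $\lfloor\varepsilon\cdot ca\rfloor$.
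3. Neither exponent can be lowered to $o(n)$, and the exact problem is EXPTIME-complete for $n=28$. These statements use no complexity hypothesis.

We keep ABN's remaining assumption, that there are no cycles of zero consumption outside the goal.

**Outline of Techniques.** We cut a run into rounds after which earlier errors are forgotten, and compute a greatest fixed point over the knowledge at the ends of rounds. The main difficulty lies in item 2: a round can be very long, so many tiny consumptions can add up. We store the knowledge in $O(n)$ registers ordered by age, and show that a small relative error allows every round to be shortened to $(n/\varepsilon)^{O(n)}$ steps. Rounding all consumptions finely enough for this horizon would give the exponent $O(n^2)$. To obtain $O(n)$, we round the registers coarsely at random and then derandomize.

**Related Work.** Blahoudek et al. (2020) solved perfectly observable consumption MDPs. Brázdil et al. (2016) studied energy-constrained POMDPs with an observed level. Bork et al. (2025) treated cost-bounded reachability in POMDPs, including unobserved costs, by unfolding the costs into the states. For partial-observation energy games without a capacity, the fixed initial credit problem is decidable (Degorre et al. 2010) and Ackermann-complete (Pérez 2017). Relative error is also known to help in comparing distance automata (Colcombet and Daviaud 2013).

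Several of our tools are borrowed. Knowledge vectors are those of Degorre et al. Rounds combine the tokens of Baier, Bertrand, and Größer (2008) and ABN with obligation sets (Miyano and Hayashi 1984; Chatterjee and Doyen 2014). Ordering by age comes from the determinization of $\omega$-automata (Safra 1988; Piterman 2007). The random rounding follows Morris (1978), and we remove it with a pessimistic estimator (Raghavan 1988). Following a simulated play is reminiscent of control with a guide (Krasovskii and Subbotin 1988).

## 2 Preliminaries

**Definition 1 (CoPOMDPs).** A CoPOMDP $\mathcal C=(S,A,\delta,Z,O,C,R,ca)$ has finite sets $S,A,Z$ of states, actions, and observations, transition probabilities $\delta(t|s,a)$, observation probabilities $O(o|s)$, a consumption function $C:S\times A\to\mathbb N$, reload states $R\subseteq S$, and a capacity $ca\ge1$.

We are also given an initial distribution, an initial level $\ell_0\le ca$, and a set $G$ of absorbing goal states with zero consumption. We write $n=|S|$ and $R^*=R\cup G$. Logarithms are binary.

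**Dynamics.** Playing $a$ in $s$ first refills the resource to $ca$ if $s\in R$, and then subtracts $C(s,a)$. A negative result *exhausts* the resource. A *history* $o_0a_0o_1\cdots o_t$ is the sequence of observations and actions of some possible run. It contains no levels. A policy maps histories to distributions over actions. It is *safe* if it never exhausts the resource, and a *goal policy* if it reaches $G$ almost surely.

It is convenient to count the resource spent. The *deficit* is $0$ whenever the current state is in $R^*$. Otherwise it is $ca-\ell_0$ at time $0$, and later the previous deficit plus the previous consumption. The *load* of a step is the deficit plus the consumption of that step. After a step from a non-goal state, the level is $ca$ minus the load. Safety therefore means that all loads are at most $ca$.

**Assumption: Zero Cycles.** Every cycle of transitions outside $G$ has positive total consumption. Hence every $n$ consecutive steps outside $G$ consume at least one unit.

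**Knowledge Vectors.** A *vector* is a function $x:B\to\mathbb R_{\ge0}$ with a nonempty *domain* $B\subseteq S$. We write $x\le y$ if the domains agree and the inequality holds pointwise. For a set $Y$ of vectors, ${\downarrow}Y$ is the set of integer vectors below some member of $Y$. Put
$$\mathrm{load}(x,a)=\max_{s\in B}\,(x(s)+C(s,a)),\qquad B^{ao}=\{t:\delta(t|s,a)O(o|t)>0\text{ for some }s\in B\}.$$
The observation $o$ is *possible* if $B^{ao}\neq\emptyset$. The *successor* $x^{ao}$ then has domain $B^{ao}$, vanishes on $R^*$, and elsewhere equals
$$x^{ao}(t)=\max\{x(s)+C(s,a):s\in B,\ \delta(t|s,a)>0\}.$$
Loads and successors are monotone in $x$.

The *knowledge vector* $x_h$ of a history $h$ assigns to each state possible after $h$ its largest possible deficit. Thus $x_{hao}=x_h^{ao}$. We call $x_h$ *reachable* if all loads along $h$ are at most $ca$. The *uncertainty* of $\mathcal C$ is the largest value of $\max x-\min x$ over reachable vectors $x$. It never exceeds $ca$.

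ABN convert a model with observed levels into a *consistent* one before running their algorithm. In such a model, states that can emit a common observation agree on consumption and, by their assumptions, on membership in $R$ and $G$. The level is then determined by the history, and all knowledge vectors are constant. These models have uncertainty $0$.

**Example 1.** Let $ca=10$. Let $p,q$ be indistinguishable states whose only action leads to the goal, consuming $1$ in $p$ and $9$ in $q$. The vectors $(9,1)$ and $(1,9)$ have the same domain and the same worst level, but the action is safe only for the first.

## 3 Shielding with Hidden Levels

A shield enables a set of actions after each history. A policy *conforms* to it if it almost surely plays only enabled actions.

**Definition 2.** A shield has *reserve* $\rho$ if:

1. no run that uses only enabled actions exhausts the resource;
2. after every history of positive length that uses only enabled actions, some policy continues with enabled actions and reaches $G$ almost surely;
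3. every goal policy that keeps the level at least $\rho$ conforms to it.

A shield with reserve $0$ is *exact*.

Conditions 1 and 2 exclude the traps of ABN, so for $\rho=0$ their requirements are met.

Let $K\le ca$. A policy is *$K$-winning from* $x$ if, started in any state $s$ of the domain with deficit $x(s)$, it keeps all loads at most $K$ and reaches $G$ almost surely. Let $W_K$ be the set of integer vectors that vanish on $R^*$ and admit such a policy. An action $a$ is *good* at $x$ if $\mathrm{load}(x,a)\le K$ and all successors $x^{ao}$ lie in $W_K$.

Suppose we have a set $X$ of integer vectors and, for each $x\in X$, a deterministic policy $\varphi_x$ that is $ca$-winning from $x$. Call $a$ *approved* at a vector $x$ if $\mathrm{load}(x,a)\le ca$ and all successors $x^{ao}$ lie in $X$. The shield $\sigma_X$ works as follows.

- If the initial knowledge vector $x$ is not in $X$, it enables nothing. Otherwise it starts a copy of $\varphi_x$.
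- After a history $h$, it enables the action recommended by the copy and all actions approved at $x_h$.
- If the agent plays an approved action other than the recommended one, it restarts the copy from the new knowledge vector.

**Lemma 1.** *If $X$ contains every reachable member of $W_K$, then $\sigma_X$ has reserve $ca-K$. If moreover $K=ca$, every recommended action is approved.*

All proofs are in the Technical Appendix.

## 4 Computing Shields

### 4.1 Rounds

A *round* is a game between the agent and an adversary. A position consists of a vector $x$ with domain $B$ and a *control state* $(B,P,U)$ with $P,U\subseteq B$. The set $P$ holds tokens on their way to the goal. The set $U$ holds the states whose entries may still depend on the initial vector. Initially $P=B\setminus G$ and $U=B$.

A *hope* of $s$ under $a$ is a pair $(t,o)$ with $\delta(t|s,a)O(o|t)>0$. Fix a default hope for each $(s,a)$. A *move* consists of an action $a$ and a hope for each $s\in P$, all but at most one of them being the default. There are polynomially many moves. The adversary answers with a possible observation $o$. The vector becomes $x^{ao}$, and
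$$P'=\{t\notin G:(t,o)\text{ is the hope of some }s\in P\},$$
$$U'=\{t\in B^{ao}\setminus R^*:\delta(t|s,a)>0\text{ for some }s\in U\}.$$
The round ends at a *terminal* control state, one with $P=U=\emptyset$ and $B\cap R^*\ne\emptyset$.

Strategies are deterministic. A strategy *wins a round into* $Y$ if all its plays end, all loads are at most $ca$, and all final vectors lie in ${\downarrow}Y$. Its *length* is the largest number of steps in a play.

**Lemma 2.** *(a) Let $X={\downarrow}X$, and suppose that from every $x\in X$ a round can be won into $X$ by a strategy of length at most $T$. Playing these strategies one after another is $ca$-winning from every $x\in X$.*

*(b) From every $x\in W_K$, some strategy of finite length ends the round using only good actions.*

Both of our shields are computed by the following procedure, with different candidates and tests.

> **Algorithm 1.**
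> 1. Let $Y$ be the set of all candidate vectors.
> 2. While $\mathrm{Test}(y,Y)$ rejects some $y\in Y$, remove $y$ from $Y$.
> 3. Form a set $X$ from $Y$, obtain the policies $\varphi_x$ from Lemma 2(a), and return $\sigma_X$.

### 4.2 Bounded Uncertainty

Suppose the uncertainty is at most $D$. An integer vector is *narrow* if it vanishes on $R^*$, its entries are at most $ca$, and they differ by at most $D$. A *shape* is a narrow vector with minimum $0$. There are at most $(D+2)^n$ shapes, and every narrow vector is a shape plus a constant. The candidates are the narrow vectors whose domain meets $R^*$. All of them are shapes.

**Lemma 3.** *Given a set $Y$ of candidates, one can compute in time $(D+2)^{O(n)}\mathrm{poly}(\|\mathcal C\|)$ a set $X(Y)={\downarrow}X(Y)$, represented by one threshold per shape, such that:*

*(a) from every $x\in X(Y)$, a round can be won into $Y$ within $(D+2)^{O(n)}$ steps;*

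*(b) if $Y$ contains every reachable candidate in $W_{ca}$, then $X(Y)$ contains every reachable member of $W_{ca}$.*

Here $\mathrm{Test}(y,Y)$ accepts if $y\in X(Y)$, and the final set is $X=X(Y)$.

### 4.3 Arbitrary Uncertainty

Let $\varepsilon\in(0,1)$. After decreasing it by a factor of at most two, assume that $1/\varepsilon$ is an integer. Put $K=ca-\lfloor\varepsilon\cdot ca\rfloor$ and $\eta=\varepsilon/32$. The candidates are now all vectors with entries in $\{\eta,2\eta,\ldots,2\}$.

A *relaxed round* differs from a round in three ways.

- All consumptions are divided by $K$. An action is available only if its scaled consumption is at most $1$ throughout $B$.
- The adversary picks an *outcome* $(o,f)$. Here $o$ is a possible observation, and $f:B^{ao}\setminus R^*\to B$ satisfies $\delta(t|f(t),a)>0$ for all $t$. The new vector is $x'(t)=x(f(t))+C(f(t),a)$ outside $R^*$, and $0$ on $R^*$.
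- Plays have a *payoff*, which the agent minimizes. For a set $Y$ of candidates, let
$$g_Y(x)=\min_{y}\max_s\frac{x(s)}{y(s)},$$
where $y$ ranges over the members of $Y$ with the domain of $x$, and $\min\emptyset=\infty$. The payoff is the maximum of $g_Y$ at the final vector and of all loads divided by $1+\varepsilon$. It is $\infty$ if no terminal control state is reached.

The payoff of a strategy is that of its worst play. The next two lemmas are the core of the paper. In both, the relaxed round starts at a candidate $y$.

**Lemma 4 (Shortening).** *There is $T_0=(n/\eta)^{O(n)}$, depending only on $n$ and $\eta$, with the following property. If some strategy has payoff at most $v\in[1/2,1]$, then some strategy of length at most $T_0$ has payoff at most $(1+\eta)v$.*

**Lemma 5 (Gap test).** *There is a deterministic procedure $\mathrm{Test}(y,Y)$, running in time $(n/\eta)^{O(n)}\mathrm{poly}(\|\mathcal C\|)$, such that:*

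*(a) it accepts if some strategy has payoff at most $1-6\eta$;*

*(b) if it accepts, it yields a strategy of payoff at most $1$ and length at most $T_0$, executable in time $\mathrm{poly}(\|\mathcal C\|,1/\eta)$ per step.*

With this test, the final set is $X={\downarrow}\{Ky:y\in Y\}$.

**Theorem 1.** *Let $\mathcal C$ be a CoPOMDP with $n$ states whose levels, reloads, and goals need not be observable.*

*(a) Given a bound $D$ on the uncertainty, Algorithm 1 computes an exact shield in time $(D+2)^{O(n)}\mathrm{poly}(\|\mathcal C\|)$. The shield can be stored as one threshold per shape and action.*

*(b) Given $\varepsilon\in(0,1)$, Algorithm 1 computes a shield with reserve $\lfloor\varepsilon\cdot ca\rfloor$ in time $(n/\varepsilon)^{O(n)}\mathrm{poly}(\|\mathcal C\|)$. With random access to its tables, the shield takes time $\mathrm{poly}(\|\mathcal C\|,1/\varepsilon)$ per step.*

## 5 Lower Bounds

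The *feasibility problem* asks whether a safe goal policy exists. An exact shield decides it: the answer is positive if and only if some action is enabled after every history of length $0$.

**Theorem 2.** *(a) Feasibility is EXPTIME-complete, even with $28$ states and no reload states.*

*(b) There is a constant $c>0$ such that, for every function $f$, no deterministic algorithm decides feasibility in time $f(n)\,(\|\mathcal C\|\cdot ca)^{cn+O(1)}$.*

Since $\mathrm P\neq\mathrm{EXPTIME}$, part (a) excludes computing and querying exact shields in time $f(n)\|\mathcal C\|^{g(n)}$, whatever $f$ and $g$ are. The reserve in Theorem 1(b) is therefore necessary. The choices $D=ca$ and $\varepsilon=1/(ca+1)$ both give exact shields, so by part (b) neither exponent in Theorem 1 can be replaced by $o(n)$.

## 6 Conclusion

Shields for consumption POMDPs can be computed with polynomial dependence on the bit-size of the capacity even when levels, reloads, and goals are hidden. For each fixed number of states, the cost is polynomial in either the uncertainty or $1/\varepsilon$, and the degree of this polynomial must grow linearly with $n$. We have not optimized the constants in the exponents or implemented the algorithms. We leave open whether the factor $n^{O(n)}$ in Theorem 1(b) is needed, and whether the same bounds hold with zero cycles.

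# Technical Appendix

## A Proofs of Lemmas 1 and 2

We use the following fact.

$(*)$ *If $\pi$ is $K$-winning from an integer vector $x$ and starts with $a$ with positive probability, then $a$ is good at $x$. For each possible $o$, the continuation of $\pi$ after $ao$ is $K$-winning from $x^{ao}$.*

The load bound is immediate. For each $t\in B^{ao}$, there is a starting state from which, with positive probability, the run produces $ao$ and arrives in $t$ with deficit $x^{ao}(t)$. Conditioning on this event gives the rest.

*Proof of Lemma 1.* The running copy was started from the knowledge vector of that moment and has been followed since. By $(*)$, it is $ca$-winning from the current knowledge vector. Recommended and approved actions thus have load at most $ca$, which gives condition 1. Following the recommendations forever gives condition 2.

A goal policy that keeps the level at least $ca-K$ is $K$-winning from each initial knowledge vector, so these vectors lie in $X$. By $(*)$, it plays only good actions. Their successors are reachable members of $W_K$, so the actions are approved. This gives condition 3. For $K=ca$, the same argument applies to the recommended actions. ∎

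*Proof of Lemma 2.* (a) The actual deficit is at most the entry of the current vector at the actual state. Hence all loads are at most $ca$.

Let $p_{\min}$ be the least positive value of $\delta(t|s,a)O(o|t)$. Suppose a round starts with the actual state outside $G$, and hence in $P$. Given the past, with probability at least $p_{\min}^T$ the hope of the actual state comes true in every step until $G$ is reached or the round ends. In that event the actual state stays in $P$ until it enters $G$. Since the round ends with $P=\emptyset$, the goal is reached. So $G$ is reached almost surely.

(b) Let $x\in W_K$ and let $s$ be in its domain. By $(*)$, some sequence of actions, successor states, and observations leads from $s$ to $G$ with every action good at the then current vector. Let $\mathrm{dist}(x,s)$ be the least length of such a sequence.

While $P\neq\emptyset$, the agent picks $s\in P$ of least distance. It uses the first step of a shortest sequence as its action and as the hope of $s$. The size of $P$ never grows. If the observation differs from the hoped one, or the hoped state is in $G$, then $|P|$ decreases. Otherwise the least distance decreases. Thus $P$ becomes empty.

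From then on the agent plays arbitrary good actions. All vectors lie in $W_K$, so their entries are at most $K$. Suppose $U$ stayed nonempty forever, or $B$ avoided $R^*$ from some time on. Then arbitrarily long paths outside $R^*$ would be consistent with the play, and some entry would exceed $K$ because there are no zero cycles. Once empty, $P$ and $U$ remain empty, so every play ends. König's lemma bounds the length. ∎

## B Proof of Lemma 3

For each control state $q=(B,P,U)$ we define increasing sets $X_t(q)$ of vectors with domain $B$. If $q$ is terminal, $X_t(q)$ consists of the members of ${\downarrow}Y$ with that domain. Otherwise $X_0(q)=\emptyset$, and $X_{t+1}(q)$ is the downward closure of the set of *$(t+1)$-generators*. These are the narrow vectors that have a move of load at most $ca$ all of whose resulting positions $(q',x')$ satisfy $x'\in X_t(q')$. Let $X(Y)$ be the union of the sets $X_t(B,B\setminus G,B)$ over all $t$ and $B$.

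For (a), the agent at $x\in X_t(q)$ plays the move of a $t$-generator above $x$. By monotonicity, this wins the round within $t$ steps. We bound $t$ below.

For (b), take the strategy of Lemma 2(b) from a reachable $x\in W_{ca}$. All vectors in its tree are reachable members of $W_{ca}$, so they are narrow, and those at the leaves lie in $Y$. Induction from the leaves gives $x\in X(Y)$.

There are at most $M=4^n(D+2)^n$ pairs $(q,z)$ of a control state and a shape with the corresponding domain. We represent $X_t$ by storing, for each pair, the largest $m$ such that $z+m$ is a generator, if there is one. By monotonicity, binary search finds it. One iteration thus takes time $\mathrm{poly}(M,\|\mathcal C\|)$.

It remains to bound the number of iterations. Let the *rank* of $(q,x)$ be the least $t$ with $x\in X_t(q)$. A position of rank $t\geq1$ lies below a $t$-generator, which also has rank $t$. If $t\ge2$, the move of this generator has a successor of rank exactly $t-1$. So any position of rank $t$ gives a chain $(q_t,x_t),\ldots,(q_1,x_1)$ in which $x_i$ is narrow, $(q_i,x_i)$ has rank $i$, and $x_{i-1}$ lies above a successor of $x_i$.

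The members whose domain meets $R^*$ have shapes as their vectors, so there are at most $M$ of them. Along a stretch of other members, the minimum entry does not decrease. If a control state and shape repeated within such a stretch, a vector of lower rank would lie above one of higher rank, which is impossible. Each stretch therefore has at most $M$ members, and $t\le M+(M+1)M$. ∎

## C Registers

In Appendices C–E, consumptions are scaled as in the relaxed round. We represent the current vector by a list of *registers* $(E_1,w_1),\ldots,(E_k,w_k)$, with $E_i\subseteq B$ and
$$x(s)=\sum_{i:\,s\in E_i}w_i.$$
Fix an order of $S$. The initial list consists of the pairs $(\{s\},y(s))$. A step with action $a$ and outcome $(o,f)$ updates the list as follows.

1. Append $(\{s\},C(s,a))$ for each $s\in B$.
2. Replace each $E_i$ by $f^{-1}(E_i)$, and delete the registers whose set is empty.
3. Merge each group of registers with equal sets into its first member, adding their values.

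The new list represents the new vector. The evolution of the sets does not depend on the values.

Adding singletons and taking preimages preserve laminarity, that is, the property that any two sets are nested or disjoint. After each step, the sets are distinct and nonempty, so $k\le2n-1$. During a step the list has fewer than $3n$ members. There are $(2n)^{O(n)}$ possible sequences of sets, since a sequence is determined by the smallest proper superset of each member and the smallest member containing each state.

Each value is a sum of *pieces*, namely initial entries and consumptions. The *depth* of a step is the least $j$ such that the $j$-th register of the old list is deleted or merged into an earlier one. It is $2n$ if there is no such $j$. A step of depth $j$ has two properties.

- **(R1)** Registers with index below $j$ keep their index, and their values do not decrease.
- **(R2)** Each piece held at an index at least $j$ is deleted or moves to a strictly smaller index.

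## D Proof of Lemma 4

A strategy of finite payoff has finite length, by König's lemma. Let $\tau$ have length $T\ge16$ and payoff at most $v\in[1/2,2]$. We construct a strategy with payoff at most $v\exp(\eta/\log^2T)$ and length at most $(T+M)/2$, where $M=(n\log T/\eta)^{O(n)}$. Then we iterate. Put
$$H=\lceil4n^2\log(T+1)\rceil,\qquad\gamma=\frac{\eta}{(H+1)\log^2T},\qquad\theta=\frac{\gamma\eta}{4nT}.$$

**Cells and jumps.** Consider the tree of plays of $\tau$. Each node $u$ has a control state, register sets, register values $r_i(u)$, and a height $\mathrm{ht}(u)\le T$. A value is either initial or bounded by the preceding load, so it is at most $4$.

Divide $[0,4]$ into the classes $[0,\theta]$ and $(\theta(1+\gamma)^m,\theta(1+\gamma)^{m+1}]$ for $m\geq0$. Two nodes are in the same *cell* if they have the same control state, the same sequence of sets, and corresponding values in the same classes. The number of cells is at most $M=(n\log T/\eta)^{c_0n}$ for an absolute constant $c_0$. Nodes $u,u'$ in one cell satisfy
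$$r_i(u)\le(1+\gamma)r_i(u')+\theta\quad\text{for all }i.\tag{1}$$

For $1\le j\le2n$, a *jump of depth $j$* leads from $u$ to a node $u'$ in the same cell with $r_i(u')\ge r_i(u)$ for all $i<j$. Its *gain* is $\mathrm{ht}(u)-\mathrm{ht}(u')$.

**The new strategy.** The agent keeps a virtual node, initially the root, and counters $b_1,\ldots,b_{2n}$, initially $0$. Until the round ends, it repeats the following.

1. While there is, for some $j$, a jump of depth $j$ from the virtual node with gain greater than $b_j$, make one such jump and add its gain to $b_j$. Break ties by a fixed rule.
2. Play the move of $\tau$ at the virtual node, and pass to the child given by the actual outcome. If this step has depth $j$, reset $b_j,\ldots,b_{2n}$ to $0$.

The real play and the virtual node always share their control state and register sets, so the strategy is well defined.

Fix a play. Let $\ell$ be its number of steps and $\Gamma$ the total gain of its jumps. Each step lowers the virtual height by at least one, so
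$$\ell+\Gamma\le T.\tag{2}$$
The resets of $b_j$ divide the play into *$j$-phases*. Each jump of depth $j$ raises $b_j$ to at least $2b_j+1$. Hence a $j$-phase contains at most $\log(T+1)$ jumps of depth $j$.

**Length.** Let $u_t$ and $b_j(t)$ be the virtual node and counters just before step $t$, when no further jump is allowed. For at most $M$ times $t$, the cell of $u_t$ contains no later $u_{t'}$. Consider any other $t$, and take $t'>t$ with $u_{t'}$ in the cell of $u_t$.

Let $j$ be the least depth of a step or jump between $u_t$ and $u_{t'}$. By (R1) and the definition of jumps, no value with index below $j$ decreases in this period. So there is a jump of depth $j$ from $u_t$ to $u_{t'}$. It was not allowed, which gives
$$t'-t\le\mathrm{ht}(u_t)-\mathrm{ht}(u_{t'})\le b_j(t).\tag{3}$$
The counter $b_j$ is unchanged until the first step or jump of depth $j$ in this period. If that event were a jump, its gain alone would exceed $b_j(t)$, contradicting (3). So it is a step $t''$ with $t\le t''<t'$. This step ends a $j$-phase whose final counter is $b=b_j(t)$, and $t''-t<b$ by (3).

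Thus $t$ is among the last $b$ steps of a phase with final counter $b$. The final counters of all phases of all depths sum to at most $\Gamma$. Therefore $\ell\le M+\Gamma$. Together with (2), this gives $\ell\le(T+M)/2$.

**Payoff.** Say that a jump of depth $j$ *charges* every piece of the real list held at an index at least $j$. By (R2), the stay of a piece at index $i$ lies within a single $j$-phase for each $j\le i$. During this stay it is charged at most $2n\log(T+1)$ times. Its index never increases, so it is charged at most $H$ times in all.

Divide each piece by $1+\gamma$ for every charge it has received, and let $\bar w_i$ be the resulting value of the $i$-th real register. The true value is at most $(1+\gamma)^H\bar w_i$. With $r_i$ the virtual values, consider
$$\Delta=\sum_i\max(0,\bar w_i-r_i).$$
Initially $\Delta=0$. A step appends equal values to both lists, and then deletes and merges in the same way, so it does not increase $\Delta$. A jump of depth $j$ does not increase the terms with $i<j$. By (1), it increases each other term by at most $\theta$. There are at most $T$ jumps, so $\Delta\le2n\theta T=\gamma\eta/2$ throughout.

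Consequently, every real entry or load $\alpha$ and its virtual counterpart $\alpha'$ satisfy
$$\alpha\le(1+\gamma)^H(\alpha'+\gamma\eta/2).$$
Every virtual load occurs in the tree of $\tau$, and the last virtual node is a leaf. All denominators in the payoff are at least $\eta$. The real payoff is therefore at most
$$(1+\gamma)^H(v+\gamma/2)\le(1+\gamma)^{H+1}v\le v\exp(\eta/\log^2T).$$

**Iteration.** Since $\log T\le2c_0n\,T^{1/(2c_0n)}$, we have $M\le(2c_0n^2/\eta)^{c_0n}\sqrt T$. So there is $T_0=(n/\eta)^{O(n)}$, with $T_0\ge16$, such that $M\le T/2$ whenever $T>T_0$. Repeat the construction while the length exceeds $T_0$. Each repetition multiplies the length by at most $3/4$. The lengths $T$ at which it is applied thus satisfy
$$\sum\frac1{\log^2T}\le\sum_{m\ge0}\frac1{(4+0.4m)^2}<0.7.$$
The payoff bound grows by a total factor of at most $e^{0.7\eta}\le1+\eta$. In particular, it stays in $[1/2,2]$, as each repetition requires. ∎

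## E Proof of Lemma 5

Let $N=2n(T_0+2)^2$, and let $p$ be the least integer with $(2N)^2\le(1+\eta)^p$. Put
$$\zeta=\frac{\eta}{6n(p+1)},\qquad\beta=(1+\zeta)^{p+1},\qquad\mu=(1+\eta)^2,\qquad\theta=\frac{\eta^2}{2(T_0+1)}.$$
Then $\beta^{3n}\le e^{\eta/2}\le1+\eta$. The *marks* are the numbers $\theta(1+\zeta)^m$, $m\ge0$, up to the first one, $\Lambda$, that is at least $4$. Both $p$ and the number of marks are polynomial in $n/\eta$.

Raise every initial entry and every consumption of an available action to the least mark not below it. The available moves stay the same. In this *raised game*, payoffs do not decrease. Within $T_0$ steps, each entry or load is a sum of at most $T_0+1$ pieces. So a strategy of length at most $T_0$ and payoff at most $v$, where $v\ge1/2$, has raised payoff at most
$$(1+\zeta)v+(T_0+1)\theta/\eta\le(1+\eta)^2v.\tag{4}$$
From now on, $w_i$ denotes the register values of the raised game.

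**Random rounding.** Let $g\le z<g'$ for adjacent marks $g,g'$, and let $\xi$ be uniform in $[0,1)$. Put $\langle z\rangle=g'$ if $\xi<(z-g)/(g'-g)$, and $\langle z\rangle=g$ otherwise. For $z\ge\Lambda$, put $\langle z\rangle=\Lambda$. If $z=r+c$, with $r$ a mark and $c\ge0$, then
$$\mathbb E\langle z\rangle^p\le(r+\beta c)^p,\tag{5}$$
$$\mathbb E\langle z\rangle^{-p}\le(r+c/\beta)^{-p}\quad\text{provided }z<\Lambda.\tag{6}$$
Inequality (5) is trivial for $z\ge\Lambda$. Otherwise let $e=z-g$, and note that $e\le c$ because $g\ge r$. Bounding the slope of the chord and then using convexity gives
$$\mathbb E\langle z\rangle^p\le g^p+pg^{p-1}\beta e\le(g+\beta e)^p,$$
$$\mathbb E\langle z\rangle^{-p}\le g^{-p}-pg^{-p-1}e/\beta\le(g+e/\beta)^{-p}.$$
Finally, $e\le c$ implies $g+\beta e\le r+\beta c$ and $g+e/\beta\ge r+c/\beta$.

Alongside the values $w_i$ we maintain *rounded values* $r_i$. They start equal to the $w_i$ and are updated in the same way, except that each is rounded at the end of every step. One fresh $\xi$ is used for all registers, so a step has at most $2n$ possible roundings.

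**Potentials.** With $\kappa_i=\beta^{3n-i}$, put
$$\Phi^+=1+\sum_i\Big(\frac{r_i}{\kappa_iw_i}\Big)^p,\qquad\Phi^-=1+\sum_i\Big(\frac{w_i}{\kappa_ir_i}\Big)^p.$$
Both are at most $n+1$ initially. Let $\alpha_w$ be an entry or load computed from the $w_i$, and $\alpha_r$ the same quantity computed from the $r_i$. Since $\kappa_i\le1+\eta$,
$$\alpha_r^p\le(1+\eta)^p\,\Phi^+\alpha_w^p,\qquad\alpha_w^p\le(1+\eta)^p\,\Phi^-\alpha_r^p.\tag{7}$$

*Claim. For any move and outcome, the expected increase of $\Phi^+$ is at most $n$. The same holds for $\Phi^-$ if all values being rounded are below $\Lambda$.*

Each appended register contributes at most $1$. Deleting a register or lowering its index does not increase either potential. Now suppose the registers $j\in J$ are merged into register $i$, and let $c=\sum_{j\in J}r_j$. As $j>i$, we have $\kappa_i\ge\beta\kappa_j$. A ratio of sums of positive numbers is at most the largest ratio of corresponding terms, so
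$$\frac{r_i+\beta c}{\kappa_i(w_i+\sum_Jw_j)}\le\max_{j\in J\cup\{i\}}\frac{r_j}{\kappa_jw_j},\qquad\frac{w_i+\sum_Jw_j}{\kappa_i(r_i+c/\beta)}\le\max_{j\in J\cup\{i\}}\frac{w_j}{\kappa_jr_j}.$$
By (5) and (6), the expected term of the merged and rounded register is at most the sum of the terms it replaces. This proves the claim.

**The test.** A *rounded position* $u$ consists of a control state and a list whose values are marks. There are $(n/\eta)^{O(n)}$ of them. For $0\le t\le T_0$, define $V_t(u)$ as follows. If $u$ is terminal, then $V_t(u)=\lceil(\mu g_Y(u))^p\rceil$. Otherwise $V_{T_0}(u)=\infty$, and for $t<T_0$,
$$V_t(u)=\Big\lceil\min_{\text{moves}}\Big\{\Big(\frac{\mu\cdot\mathrm{load}(u,a)}{1+\varepsilon}\Big)^p+\max_{\text{outcomes}}\mathbb E\,V_{t+1}(u')\Big\}\Big\rceil.$$
Here $a$ is the action of the move and $u'$ is the next rounded position. The test accepts if $V_0\le N$ at the initial position.

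Each position has polynomially many moves and at most $|Z|n^n$ outcomes per move. Marks, rounding probabilities, and finite values of $V_t$ have $\mathrm{poly}(n/\eta)$ bits. Also $|Y|\le(2/\eta+1)^n$. So the table, with a minimizing move for each entry, is computed exactly within the stated time.

**Proof of (a).** We have $1-6\eta\le(1+\eta)^{-6}$. By Lemma 4 and (4), some strategy of length at most $T_0$ has raised payoff at most $(1+\eta)^{-3}$. Let the agent follow it, ignoring the roundings, and let the adversary choose outcomes that maximize $\mathbb E V_{t+1}$.

Unfolding the recursion bounds $V_0$ by the expectation of a sum with one term for each time $t\le T_0$ reached by the play. By (7), this term, including the ceiling, is at most $\Phi_t^++1$. Freeze $\Phi^+$ when the play ends. The claim gives $\mathbb E\Phi_t^+\le n(T_0+2)$. Hence
$$V_0\le(T_0+1)\big(n(T_0+2)+1\big)\le N.$$

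**Proof of (b).** The agent maintains both lists and plays the stored move. After each outcome, it *chooses* the possible rounding that minimizes $V_{t+1}+\Phi^-$. This takes polynomial time. We show by induction that, at each time $t\le T_0$ of the play,
$$V_t+\Phi_t^-\le N+1+n(t+1)\le2N.\tag{8}$$
This holds initially. Assume it at a nonterminal position at time $t$. Then $V_t$ is finite, so $t<T_0$. The rounded load of the stored move is at most $(1+\varepsilon)(2N)^{1/p}/\mu\le2$. Every value about to be rounded is at most this load, and hence below $\Lambda$. For every outcome, the recursion and the claim give
$$\mathbb E\,(V_{t+1}+\Phi_{t+1}^-)\le V_t+\Phi_t^-+n.$$
The minimizing rounding therefore preserves (8).

It follows that every play ends within $T_0$ steps. By (7) and (8), each load of the raised game, divided by $1+\varepsilon$, is at most $(1+\eta)(2N)^{2/p}/\mu\le1$. Since $g_Y$ is monotone and positively homogeneous, the same bound holds for $g_Y$ at the final vector. The raised payoff, and hence the original one, is at most $1$. ∎

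## F Proof of Theorem 1

(a) By Lemma 3(b) and induction, no reachable candidate in $W_{ca}$ is ever removed. So the final set $X=X(Y)$ contains every reachable member of $W_{ca}$. At termination $Y\subseteq X$, so Lemma 3(a) supplies the hypothesis of Lemma 2(a). By Lemma 1, $\sigma_X$ is exact, and it suffices to test whether an action is approved. Every reachable vector has the form $z+m$ for a shape $z$, and approval is monotone in $m$. Binary search gives the thresholds. The algorithm makes at most $(D+2)^{O(n)}$ tests.

(b) *Soundness.* At termination, each $y\in Y$ has a strategy as in Lemma 5(b). Let $x\le Ky$ be an integer vector. In a round from $x$, the agent follows this strategy. After each observation, it supplies the map $f$ that attains the maxima defining the successor of its actual vector. By induction, the actual vector is at most $K$ times the vector of the relaxed round.

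The actual loads are thus integers at most $(1+\varepsilon)K\le K+\varepsilon\cdot ca$. Hence they are at most $K+\lfloor\varepsilon\cdot ca\rfloor=ca$. The final vector lies in $X$, because $g_Y\le1$. Lemma 2(a) now gives the policies $\varphi_x$.

*Permissiveness.* For $x\in W_K$, let $\hat x(s)$ be the least multiple of $\eta$ that is at least $x(s)/K+12\eta$. Then $\hat x$ is a candidate. We claim that no such candidate is ever removed.

Suppose $Y$ still contains all of them. In the relaxed round from $\hat x$, follow the strategy of Lemma 2(b) for $x$, ignoring the maps $f$. Its actions are good, and hence available. Let $x_t\in W_K$ be the vectors of the round from $x$, and $z_t$ those of the relaxed round. By induction,
$$z_t\le x_t/K+13\eta\ \text{ everywhere},\qquad z_t\le x_t/K\ \text{ outside }U.$$
Each load divided by $1+\varepsilon$ is thus at most $(1+13\eta)/(1+32\eta)\le1-6\eta$. At the end, $U=\emptyset$ and $\hat x_t\in Y$. Since $x_t/K\le1$, we get
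$$g_Y(z_t)\le\frac1{1+12\eta}\le1-6\eta.$$
By Lemma 5(a), the test accepts $\hat x$, which proves the claim. Hence $W_K\subseteq X$, and Lemma 1 gives the reserve $ca-K$.

*Complexity.* There are $(2/\eta)^{O(n)}$ tests. We keep the table of Lemma 5 for the final $Y$. For each candidate, we also store a member of $Y$ above it, if there is one. To decide whether $x\in X$, and to start a round from $x$, round $x/K$ up to positive multiples of $\eta$ and look up the result. Knowledge vectors are updated in polynomial time, and Lemma 5(b) bounds the time for a recommendation. ∎

## G Proof of Theorem 2

**Queue machines.** A *queue machine* with parameters $k,w\ge1$ has states $Q=\{0,\ldots,|Q|-1\}$ and a queue of $kw$ bits, initially zero. Each state has a *phase* in $\{0,\ldots,w-1\}$. The initial state $0$ and all accepting states have phase $0$.

In each step the adversary picks a bit $b$. The player then picks a rule $(q,b,u,q',u')$, where $q$ is the current state and $u$ is the front bit. The rule removes $u$, appends $u'$, and moves to $q'$, whose phase is one greater modulo $w$. The player wins on reaching an accepting state, from which there are no rules. She loses if she is stuck elsewhere. We require all plays to be finite, so they have at most $|Q|2^{kw}$ steps.

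Consider a fixed alternating Turing machine with binary branching that halts on every branch. Suppose it uses at most $kw$ cells of a binary work tape on a given input of length $m$. A queue machine simulates each of its steps by one full rotation of the queue, with $b$ resolving universal choices. Its state stores the machine state, the two head positions, the offset of the rotation, and whether the step has been performed. This needs $O(m(kw)^2)$ states and rules.

**The CoPOMDP.** We store a number and its complement in two hidden deficits, so that two upper bounds test equality. Let $M=\max(|Q|,2^w)$. There are $2k+7$ *components*:
$$e,\qquad c_0^\pm,\ c_1^\pm,\qquad p_0^\pm,\ldots,p_k^\pm.$$
A non-goal state is a component with a tag in $\{0,1,*\}$, and its observation is the tag. There is one goal state, with its own observation. Thus $n=6k+22$. The run starts with level $ca$, uniformly among the states with tag $*$. Each transition to a component draws a new tag uniformly from $\{0,1\}$.

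The actions are the rules, together with $\mathrm{acc}_q$ for each accepting $q$. We assign each pair of a non-goal state and an action a *weight*. Its consumption is $F\cdot\text{weight}+1$, and $ca=F(M+1)-1$, with $F$ chosen below. There are no zero cycles. A path of total weight above $M$ consumes more than $ca$. A path of weight at most $M$ with fewer than $F$ steps does not.

With tag $*$, every action keeps the component. Its weight is $M$ at $c_1^-$, $2^w-1$ at $p_1^-,\ldots,p_k^-$, and $0$ elsewhere.

Now take a rule $(q,b,u,q',u')$, where $q$ has phase $j$. With tag $1-b$, it has weight $M+1$ and leads to the goal. With tag $b$, it acts as in the table, where several successors are chosen uniformly and $p_{k+1}^\pm$ denotes the goal.

| Component | Weight (for $+$ / $-$) | Successors |
|---|---|---|
| $e$ | $0$ | $e,c_0^+,c_0^-$; also $p_0^+,p_0^-$ if $j=w-1$ |
| $c_0^\pm$ | $q'$ / $M-q'$ | $c_1^\pm$ |
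| $c_1^\pm$ | $M-q$ / $q$ | goal |
| $p_0^\pm$ | $2^ju'$ / $2^j(1-u')$ | itself if $j<w-1$, else $p_1^\pm$ |
| $p_i^\pm$, $0<i<k$ | $0$ | itself if $j<w-1$, else $p_{i+1}^\pm$ |
| $p_k^\pm$ | $2^j(1-u)$ / $2^ju$, plus $M-2^w+1$ in both cases if $j=w-1$ | itself if $j<w-1$, else $p_{k+1}^\pm$ |

With tag $0$ or $1$, the action $\mathrm{acc}_q$ leads to the goal. It has the weights of the table at $c_1^\pm$ and weight $0$ elsewhere.

**Correctness.** After the first step, and after each rule played with the correct tag, every component is possible with either tag. A safe policy must therefore respect all the weight bounds for every choice of the adversary's bits.

If the current machine state is $\bar q$, the components $c_1^\pm$ have accumulated weights $\bar q$ and $M-\bar q$. An action naming $q$ brings these to $M\pm(\bar q-q)$. So a safe policy always names the correct state and bit $b$.

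Divide the queue into blocks of $w$ bits. At phase $0$, provided all earlier front bits were named correctly, $p_i^+$ and $p_i^-$ have accumulated $J_i$ and $2^w-1-J_i$. Here $J_i$ is the $i$-th block from the back, for $1\le i\le k$, read with its least significant bit first. A safe policy that starts a block must complete it, because accepting states have phase $0$. If the front bits it names form the number $J$, then $p_k^\pm$ end with weights $M\pm(J_k-J)$. Hence $J=J_k$. The appended block passes from $p_0^\pm$ to $p_1^\pm$, which restores the invariant.

A safe policy thus produces only legal plays. These are finite, so it must end each of them with a correct $\mathrm{acc}_q$, and the player wins. Conversely, a winning strategy gives a policy that surely reaches the goal, and all of whose paths have weight at most $M$. This policy is safe for either of the following choices.

- **(i)** $R=\emptyset$ and $F=|Q|2^{kw}+3$. The goal is reached in fewer than $F$ steps.
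- **(ii)** $R$ consists of the three copies of $e$, and $F=(k+1)w+2$. A path takes fewer than $F$ steps between its start or a reload and the next reload or the goal.

**Part (a).** By Chandra, Kozen, and Stockmeyer (1981), every language in EXPTIME is accepted by an alternating polynomial-space machine that halts on every branch. Take $k=1$, let $w$ be its space bound, and use choice (i). This is a polynomial-time reduction to instances with $28$ states. Membership in EXPTIME follows from Theorem 1(a) with $D=ca$.

**Part (b).** Fix a language in $\mathrm{DTIME}(m^j)$. The alternating simulation of Chandra, Kozen, and Stockmeyer stores only a time and a position in the tableau of a one-tape machine, keeping tape symbols in its finite control. It halts on every branch. For large $m$, it uses at most $c_1j\lceil\log m\rceil$ binary cells, where the integer $c_1$ is absolute.

Take $k=c_1j$, $w=\lceil\log m\rceil$, and choice (ii). Then $n=6c_1j+22$ is independent of $m$. For large $m$, the size $\|\mathcal C\|$, the capacity, and the construction time are at most $m^{c_2}$, with $c_2$ absolute.

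An algorithm as in the statement would decide the language on a Turing machine in time $m^{c_3cj+O(1)}$. Here $c_3$ is absolute and includes the polynomial cost of simulating random access, and the $O(1)$ term does not depend on $j$. For $c=1/(2c_3)$ and large $j$, this gives $\mathrm{DTIME}(m^j)\subseteq\mathrm{DTIME}(m^{j-1})$, contradicting the time hierarchy theorem. ∎
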